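# A second liquidity time scale in dynamic portfolio choice with market impact costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Market impact costs that are negligible over a fixed horizon need not be negligible over a long one. We ask for how long the Merton problem remains a good approximation for an investor with quadratic utility whose target exceeds the risk-free outcome. The market has one lognormal asset with Sharpe ratio θ > 0, an interest rate r ≥ 0, and a quadratic cost on the dollar trading rate with normalized coefficient ε. We compare the optimal mean-square losses without and with costs. When costs are paid from wealth, their ratio is given by a Black–Scholes formula, with an error that vanishes with ε uniformly over all horizons. The ratio falls from one to zero at the horizon log(1/ε)/(r + θ²/2). When costs are a penalty in the objective, the critical horizon is logarithmic, of order 1/√ε, or infinite, according as θ² is above, equal to, or below 2r. For costs paid from wealth and a discounted log price with nonnegative drift, we also determine the exponential decay of the ratio beyond the critical horizon.**

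## I. Introduction

The Merton problem [1] is the usual benchmark for portfolio choice in a nearly liquid market. Lim and Wimonkittiwat [2] add a quadratic penalty on the trading rate to its quadratic-utility version. They find a liquidity time scale $(T-t)/\sqrt\lambda$, on which more time makes the market look more liquid. In their simulations they deduct the cost from wealth instead, and regard this change as minor. We ask whether there is a second time scale on which more time makes the market look *less* liquid, and whether it depends on how the cost is charged. Both answers are yes. (See [3], [4] for fixed-horizon asymptotics, and [5], [6] for long-run models with local mean-variance preferences or with impact inversely proportional to wealth.)

There are three main results, all for one lognormal asset with $\mu>r\ge0$ and a target above the risk-free outcome. They concern the *efficiency* $\mathcal E$, the frictionless optimal loss divided by the optimal loss with costs. Firstly, if costs are paid from wealth and $L=\log(1/\varepsilon)$, then

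$$\sup_{T>0}\left|\mathcal E-N\!\left(\frac{L-(r+\theta^2/2)T}{\theta\sqrt T}\right)\right|=O\!\left(\frac{\log L}{\sqrt L}\right),$$

where $N$ is the standard normal distribution function. Secondly, the penalty model breaks down at a different horizon, and not at all if $2r>\theta^2$. Thirdly, for costs paid from wealth and $\mu-r\ge\sigma^2/2$, we find the exponential rate of $\mathcal E$ on every horizon proportional to $L$. If also $r>0$, then at any fixed $\varepsilon$ the long-run rate is that of a buy-and-hold investor who is not penalized for a surplus.

The closest earlier result is the small-impact expansion of Moreau, Muhle-Karbe and Soner [3]. It covers far more general markets and preferences, but holds the horizon fixed, so that the frictionless value is always the limit. To our knowledge, the range of horizons on which that limit is valid, and what replaces it, have not been determined before. Our dual bound combines the market bound of Guasoni and Rásonyi [7] (see also [8]) with the Hansen–Jagannathan inequality [9]. Replicating a truncated claim is familiar from [10], [11], and large deviations for long-run frictionless investment appear in [12].

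The paper is organized as follows. Section II recalls the liquid problem, and Section III sets up the two illiquid models. Section IV treats the penalty model. Section V proves the formula above, and Section VI studies longer horizons. Section VII gives examples.

## II. Portfolio Selection in a Liquid Market

### Asset dynamics

The risky asset satisfies $dS=\mu S\,dt+\sigma S\,dw$, where $w$ is a Brownian motion on a filtered probability space and $\sigma>0$. The interest rate is $r$, and $\mu>r\ge0$ throughout. Put $m=\mu-r$ and

$$\theta=\frac m\sigma,\quad k=\frac{m}{\sigma^2},\quad \kappa=\theta^2-2r,\quad b=r+\frac{\theta^2}2,\quad \nu=m-\frac{\sigma^2}2 .$$

The normalized discounted price is $R(t)=e^{\nu t+\sigma w(t)}$.

### The Merton problem

Maximizing the expectation of $x(T)-\frac\eta2x(T)^2$ amounts to minimizing the mean-square distance of wealth $x(T)$ from the target $1/\eta$. We call $e^{-r(T-t)}/\eta-x(t)$ the *shortfall* and assume that its initial value $y_0$ is positive. All dollar amounts are measured in units of $y_0$. With risky holding $\pi$, the shortfall satisfies

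$$dy=(ry-m\pi)\,dt-\sigma\pi\,dw,\qquad y(0)=1. \tag{1}$$

The drift of $y^2$ is $-\kappa y^2+\sigma^2(\pi-ky)^2$. This gives the following classical result (see [13]).

*Proposition 2.1:* The minimum of $E\,y(T)^2$ is $e^{-\kappa T}$. It is attained by $\pi=ky$, with shortfall

$$Y(t)=e^{(r-\theta^2)t}Z(t),\qquad Z(t)=e^{-\theta w(t)-\theta^2t/2}.$$

We use the martingale measure $Q$, and the measure $\tilde P$ that weights each path by its contribution to the Merton loss. On $\mathcal F_t$,

$$\frac{dQ}{dP}=Z(t),\quad \frac{d\tilde P}{dP}=e^{\kappa t}Y(t)^2=e^{-\theta^2t}Z(t)^2,\quad \frac{d\tilde P}{dQ}=e^{-rt}Y(t). \tag{2}$$

Under $\tilde P$, $\log Y$ is a Brownian motion with drift $b$ and volatility $\theta$.

## III. Illiquid Portfolio Selection: Two Models

### Trading rate and liquidity costs

As in [2], the control is a dollar trading rate $\rho$, progressively measurable with $E\int_0^T\rho^2dt<\infty$, and

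$$d\pi=(\rho+\mu\pi)\,dt+\sigma\pi\,dw,\qquad \pi(0)=\pi_0 .$$

In particular $E\sup_{t\le T}\pi(t)^2<\infty$.

*Model U* charges the cost to utility and is problem (9) of [2]. The shortfall follows (1), $\varepsilon=\lambda/\eta$, and

$$J_U=\inf_\rho E\Big[y(T)^2+\varepsilon\int_0^T\rho^2dt\Big].$$

*Model W* charges the cost to wealth and is the continuous-time form of the simulations in [2]. Here $\varepsilon=\lambda y_0$, and

$$dy=(ry-m\pi+\varepsilon\rho^2)\,dt-\sigma\pi\,dw,\qquad J_W=\inf_\rho E\,y(T)^2 .$$

The efficiencies are $\mathcal E_U=e^{-\kappa T}/J_U$ and $\mathcal E_W=e^{-\kappa T}/J_W$. We write $L=\log(1/\varepsilon)$. The normalized holding $\pi_0$ is an arbitrary fixed number. Constants $C$ may change from line to line, and depend only on $\mu,r,\sigma,\pi_0$ and on quantities declared fixed.

Integration by parts gives, in Model W and for $s\le T$,

$$e^{-rT}y(T)=e^{-rs}\Big[y(s)-\pi(s)\Big(\tfrac{R(T)}{R(s)}-1\Big)\Big]+\int_s^Te^{-rt}\Big[\varepsilon\rho^2-\rho\Big(\tfrac{R(T)}{R(t)}-1\Big)\Big]dt. \tag{3}$$

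In Model U the same identity holds without the term $\varepsilon\rho^2$.

### Static densities

A *static density of length $h$* is a nonnegative square-integrable functional $\zeta$ of $w$ on $[0,h]$ with $E\zeta=E[\zeta R(h)]=1$. It prices buy-and-hold positions correctly, but need not price other strategies. Define

$$\Gamma(\zeta)=E\Big[\zeta\int_0^h\Big(\tfrac{R(h)}{R(t)}-1\Big)^2dt\Big].$$

*Lemma 3.1:* There is $q\in(0,1)$ such that, for each integer $n\ge1$, some static density $\zeta_n$ of length $n$ has finite moments of all orders and satisfies $E\zeta_n^2=q^ne^{\theta^2n}$ and $\Gamma(\zeta_n)\le e^{Cn}$.

*Proof:* The functions $1$, $e^{\sigma x}$ and $e^{-\theta x}$ are linearly independent on $[0,1]$. Hence there is a bounded function $\psi$, supported on $[0,1]$, such that $\Psi=\psi(w(1))$ satisfies $E\Psi=E[\Psi R(1)]=0$ and $E[\Psi Z(1)]=1$. For small $\delta>0$, $\zeta_1=Z(1)-\delta\Psi$ is a static density, and $E\zeta_1^2=e^{\theta^2}-2\delta+O(\delta^2)<e^{\theta^2}$. Let $\zeta_n$ be the product of its copies on $n$ consecutive unit intervals. The bound on $\Gamma$ follows from the Cauchy–Schwarz inequality. ∎

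## IV. Costs Charged to Utility

Set

$$c=\tfrac12\sigma^3k^2(1+k)^2,\qquad z=\sqrt\varepsilon\int_0^Te^{\kappa s/2}ds .$$

*Proposition 4.1:* For each $\delta\in(0,1)$ there is $\omega>0$ such that $\varepsilon\max(1,e^{\kappa T})\le\omega$ implies

$$1+(1-\delta)^2c\,(z-C\delta\sqrt\varepsilon)^+\le\mathcal E_U^{-1/2}\le\big(1+(1+\delta)^2cz\big)\big(1+\sigma(\pi_0-k)^2\sqrt\varepsilon\,e^{\kappa T/2}\big). \tag{4}$$

*Proof:* The deviation $D=\pi-ky$ satisfies

$$dD=\big(\rho+rD+m(1+k)\pi\big)dt+\sigma(1+k)\pi\,dw .$$

Let $F=g^2y^2+BD^2$ with $B=\sigma\sqrt\varepsilon\,g\phi$, where $g$ and $\phi$ are functions of the remaining time $s=T-t$. The drift of $F+\varepsilon\int_0^t\rho^2$ is smallest at $\rho=-BD/\varepsilon$, where it equals

$$2g\big(c\sqrt\varepsilon\,\phi-g'-\tfrac\kappa2g\big)y^2+\big(\sigma^2g^2(1-\phi^2)-B'\big)D^2+B(C_1yD+C_2D^2), \tag{5}$$

with constants $C_1,C_2$. The last term is bounded in absolute value by $2\delta c\sqrt\varepsilon\,g\phi\,y^2+C_\delta BD^2$. Choose

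$$\phi_+=1+\delta,\qquad \phi_-=(1-\delta)\min(1,s/\delta),$$
$$g_\pm'=-\tfrac\kappa2g_\pm+(1\pm\delta)c\sqrt\varepsilon\,\phi_\pm,\qquad g_\pm(0)=1.$$

Since $g_\pm\ge e^{-\kappa s/2}$, the hypothesis gives $\sqrt\varepsilon\le\sqrt\omega\,g_\pm$. Hence $|B_\pm|+|B_\pm'|\le C_\delta\sqrt\omega\,g_\pm^2$. Also $\pm(\phi_\pm^2-1)\ge\delta$. For small $\omega$, (5) is therefore nonpositive for $F_+$ and nonnegative for $F_-$.

At time $T$ we have $F_-=y^2\le F_+$. The stochastic integrals are martingales because $E\sup(y^2+\pi^2)<\infty$, and the linear feedback $-B_+D/\varepsilon$ is admissible. Thus $J_U$ lies between the initial values of $F_-$ and $F_+$. Solving the equations for $g_\pm$ gives (4). ∎

*Theorem 4.1:* Let $\varepsilon\to0$ in Model U.

1. If $\theta^2<2r$, then $\mathcal E_U\to1$ uniformly in $T>0$.
2. If $\theta^2=2r$, then $\mathcal E_U-(1+c\sqrt\varepsilon\,T)^{-2}\to0$ uniformly in $T>0$.
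3. If $\theta^2>2r$, then $\mathcal E_U\to1$ when $T-L/\kappa\to-\infty$, and $\mathcal E_U\to0$ when $T-L/\kappa\to+\infty$.

*Proof:* For $\kappa\le0$, (4) applies to all $T$ once $\varepsilon\le\omega$. Letting $\varepsilon\to0$ and then $\delta\to0$ shows that $\mathcal E_U-(1+cz)^{-2}\to0$ uniformly. If $\kappa<0$ then $z\le2\sqrt\varepsilon/|\kappa|$, and if $\kappa=0$ then $z=\sqrt\varepsilon\,T$. For $\kappa>0$ and $\varepsilon e^{\kappa T}\to0$, both sides of (4) tend to one.

For the last claim, fix an integer $n\le T$ and put $\varepsilon'=\varepsilon e^{\kappa(T-n)}$. Dropping the costs after time $n$ and using Proposition 2.1,

$$J_U\ge e^{-\kappa(T-n)}\inf_\rho E\Big[y(n)^2+\varepsilon'\int_0^n\rho^2dt\Big].$$

Multiply the Model U form of (3) on $[0,n]$ by $\zeta_n$ and take expectations. The Cauchy–Schwarz inequality gives

$$1\le\big(q^ne^{\kappa n}+C_n/\varepsilon'\big)\,E\Big[y(n)^2+\varepsilon'\int_0^n\rho^2dt\Big].$$

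Hence $\mathcal E_U\le q^n+C_n/(\varepsilon e^{\kappa T})$. Let $\varepsilon e^{\kappa T}\to\infty$ and then $n\to\infty$. ∎

For fixed $T$ and $\pi_0=k$, (4) gives $\mathcal E_U=1-2cz+o(\sqrt\varepsilon)$. A loss of this kind, caused by the fluctuations of the Merton holding, is known from [3]. It is missing from expansion (32) of [2], which we do not use.

## V. Costs Charged to Wealth

Model W is not linear-quadratic, so we bound its value from both sides directly.

### A dual bound

*Lemma 5.1:* Let $\tau$ be a stopping time with finitely many values $s\in[0,T]$. For each value let $\zeta^s$ be a static density of length $T-s$, with $\zeta^T=1$. If

$$\Pi=\frac1{4\varepsilon}\sum_se^{-rs}Q(\tau=s)\,\Gamma(\zeta^s)<1,$$

then

$$\mathcal E_W\le(1-\Pi)^{-2}\sum_s\tilde P(\tau=s)\,e^{-\theta^2(T-s)}E(\zeta^s)^2. \tag{6}$$

In particular, $\tau=T$ gives $\mathcal E_W\le1$.

*Proof:* Let $M(t)=\int_0^te^{-rt'}\pi\,(m\,dt'+\sigma\,dw)$. This is a local martingale under $Q$. It is a true $Q$-martingale because $\sup|M|$ and $Z(T)$ belong to $L^2(P)$.

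Costs are nonnegative, so $e^{-rs}y(s)\ge1-M(s)$. Minimizing the integrand of (3) over $\rho$, as in [7], gives

$$e^{-rT}y(T)\ge1-M(s)-e^{-rs}\pi(s)\Big(\tfrac{R(T)}{R(s)}-1\Big)-\frac{e^{-rs}}{4\varepsilon}\int_s^T\Big(\tfrac{R(T)}{R(t)}-1\Big)^2dt .$$

The right side belongs to $L^2(P)$. Put $\xi=\sum_s\mathbf 1_{\{\tau=s\}}Z(s)\zeta^s$, where $\zeta^s$ is evaluated on the increments of $w$ after time $s$. Use the inequality on $\{\tau=s\}$, multiply by $\xi$ and take expectations. The term in $M$ vanishes by optional sampling. The term in $\pi(s)$ vanishes because $\zeta^s$ is static. Hence $e^{-rT}E[\xi\,y(T)^+]\ge1-\Pi$. By (2),

$$E\xi^2=\sum_se^{\theta^2s}\tilde P(\tau=s)E(\zeta^s)^2 .$$

The Cauchy–Schwarz inequality now gives (6). ∎

### A trading policy

For $s>0$ and $a\in\mathbb R$, define

$$p(s,a)=\tilde E\,\frac1{1+e^{-a}Y(s)} .$$

*Proposition 5.1:* Fix $\bar\ell>0$ and let $L$ be sufficiently large. Suppose that $s\le\bar\ell L$ and that $p=p(s,a)$ satisfies

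$$e^a/p\le e^LL^{-13}. \tag{7}$$

Then there are a bounded control on $[0,s]$ and an event $G\in\mathcal F_s$ such that:

- (a) $P(G^c)\le e^{-L^2/C}$ and $E[y(s)^4+\pi(s)^4]\le e^{CL}$;
- (b) on $G$, $0<y(s)\le e^L$ and $|\pi(s)|\le Cy(s)$;
- (c) $E\,y(s)^2\le(1+C/\sqrt L)\,e^{-\kappa s}/p$.

*Proof:* *Step 1: a bounded frictionless shortfall.* Let $\chi(x)=1/(1+e^x)$, and set

$$H(t,x)=\tilde E\,\chi\big(x-a+\log Y(s-t)\big),\qquad \hat y(t)=Y(t)H(t,\log Y(t))/p .$$

Then $\hat y(0)=1$, and $e^{-rt}\hat y(t)$ is a $Q$-martingale by (2). Since $\hat y(s)\le e^a/p$ and $r\ge0$, we have $0<\hat y\le e^a/p$ on $[0,s]$. Since $\chi^2\le\chi$,

$$E\,\hat y(s)^2\le e^{-\kappa s}/p. \tag{8}$$

By Itô's formula,

$$d\hat y=\hat y\,[(r-mu)\,dt-\sigma u\,dw],\qquad u=k(1+H_x/H)\in[0,k].$$

The first three derivatives of $\chi$ are bounded by $C\chi$, so the first three $x$-derivatives of $H$ are bounded by $CH$. Also $H_t=-bH_x-\frac12\theta^2H_{xx}$. Therefore $u$ is an Itô process whose drift and volatility are bounded by $C$, uniformly in $a$ and $s$.

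*Step 2: the control.* Put $\alpha=L^6$, $v=\pi/y$ and $\Delta=v-u$. Trade at the rate $\rho=\alpha(uy-\pi)$ until

$$\tau=s\wedge\inf\{t:\ |\log(y/\hat y)|\ge1\ \text{ or }\ |\Delta|\ge|\pi_0|+k+1\},$$

and do not trade afterwards. The state equations are locally Lipschitz, and $y$ and $\pi$ are bounded up to $\tau$. Hence the control is well defined and bounded. By (7), $\varepsilon\alpha^2y\le1$ up to $\tau$. On $[0,\tau]$,

$$dv=\big[-\alpha\Delta+v(m+mv-\varepsilon\alpha^2y\Delta^2)+\sigma^2v^2(1+v)\big]dt+\sigma v(1+v)\,dw,$$

$$d\log(y/\hat y)=\big[\varepsilon\alpha^2y\Delta^2-\Delta\big(m+\sigma^2u+\tfrac12\sigma^2\Delta\big)\big]dt-\sigma\Delta\,dw. \tag{9}$$

Thus $d\Delta=(-\alpha\Delta+A)\,dt+\Sigma\,dw$ with $|A|,|\Sigma|\le C$. Set $\Sigma=0$ after $\tau$.

*Step 3: the tracking error.* We use the standard inequality

$$P\big(\sup|M|\ge x,\ \langle M\rangle\le V\big)\le2e^{-x^2/(2V)}$$

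for a continuous local martingale $M$ started at zero. Let $U(t)=e^{-\alpha t}\int_0^te^{\alpha t'}\Sigma\,dw$. Up to time $(j+1)/\alpha$, the integral has quadratic variation at most $Ce^{2j}/\alpha$. So $|U|$ exceeds $L^{-2}$ somewhere on $[j/\alpha,(j+1)/\alpha]$ with probability at most $2e^{-L^2/C}$. At most $\bar\ell L^7+1$ such intervals cover $[0,s]$. Hence $G_1=\{\sup_{[0,s]}|U|\le L^{-2}\}$ satisfies $P(G_1^c)\le e^{-L^2/C}$.

On $G_1$ and for $t\le\tau$,

$$|\Delta(t)|\le|\Delta(0)|e^{-\alpha t}+2L^{-2},\qquad \int_0^\tau|\Delta|\,dt\le\frac CL,\qquad \int_0^\tau\Delta^2dt\le\frac C{L^3}.$$

Let $G$ be the part of $G_1$ on which $\sup_{t\le\tau}|\int_0^t\Delta\,dw|\le L^{-1/2}$. The same inequality gives $P(G_1\setminus G)\le2e^{-L^2/C}$.

On $G$, (9) gives $|\log(y/\hat y)|\le C/\sqrt L$ up to $\tau$. Moreover $|\Delta(0)|\le|\pi_0|+k$. Neither exit level is reached, so $\tau=s$ on $G$. This proves (b) and the first part of (a).

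*Step 4: the exceptional event.* We always have $|y(\tau)|+|\pi(\tau)|\le Ce^L$, and there is no trading after $\tau$. The moment bound in (a) follows from (3) and $s\le\bar\ell L$. By Cauchy–Schwarz,

$$E[y(s)^2;G^c]\le e^{CL-L^2/C}\le e^{-\kappa s}/L .$$

On $G$ we have $y(s)\le(1+C/\sqrt L)\hat y(s)$, so (8) gives (c). ∎

### The second time scale

*Theorem 5.1:* There is $C$ such that, for all sufficiently small $\varepsilon$ and all $T>0$,

$$\left|\mathcal E_W-N\!\left(\frac{L-bT}{\theta\sqrt T}\right)\right|\le C\,\frac{\log L}{\sqrt L}. \tag{10}$$

*Proof:* The normal probability in (10) is $N_T=\tilde P(\log Y(T)\le L)$. Write $e_L=\log L/\sqrt L$.

For every $T$, the $\tilde P$-density of $\log Y(T)$ is at most $C/\sqrt L$ on $[L/2,\infty)$. Indeed, if $bT\ge L/4$ the variance is at least $L/C$. Otherwise this half-line is at distance at least $L/4$ from the mean. Moving the threshold $L$ by $O(\log L)$ therefore changes $N_T$ by $O(e_L)$, uniformly in $T$.

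*Upper bound.* Let $n=\lceil\log L/|\log q|\rceil$. Then $q^n\le1/L$, and $\Gamma(\zeta_n)\le L^K$ for a constant $K$. If $T\le n$, Chebyshev's inequality gives $N_T\ge1-C/L$, and $\mathcal E_W\le1$ suffices.

Otherwise put $s=T-n$. Let $\tau=s$ if $Y(s)\ge e^LL^{K+1}$ and $\tau=T$ if not, and take $\zeta^s=\zeta_n$. Since $E_Q[e^{-rs}Y(s)]=1$, Markov's inequality gives $\Pi\le1/(4L)$. By Lemma 5.1,

$$\mathcal E_W\le\tilde P\big(\log Y(s)<L+(K+1)\log L\big)+C/L .$$

The Gaussian increment $\log Y(T)-\log Y(s)$ exceeds a sufficiently large multiple of $\log L$ with probability at most $1/L$. Hence $\mathcal E_W\le N_T+Ce_L$.

*Lower bound.* If $T>2L/b$, Chebyshev's inequality gives $N_T\le C/L$, and there is nothing to prove. Otherwise take $a=L-14\log L$. Then

$$p(T,a)\ge(1-1/L)\,\tilde P\big(\log Y(T)\le L-15\log L\big)\ge N_T-Ce_L .$$

If $p(T,a)<1/L$, then $N_T\le Ce_L$ and again there is nothing to prove. If $p(T,a)\ge1/L$, then (7) holds, and Proposition 5.1(c) gives $\mathcal E_W\ge p(T,a)-C/\sqrt L$. ∎

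The theorem has several consequences.

- The second liquidity time scale is $T/\log(1/\varepsilon)$. At $T=L/b+x\sqrt L$ the efficiency tends to $N(-b^{3/2}x/\theta)$, so the transition occupies a vanishing fraction of the horizon.
- The profile is the absolute Black–Scholes delta of a put with spot $1$, strike $1/\varepsilon$ and volatility $\theta$. The asset enters it only through its Sharpe ratio.
- The breakdown is caused by rare paths. Under $P$, $\log Y$ has drift $r-3\theta^2/2$, which may be strongly negative. Under $\tilde P$ it has drift $b>0$. On the paths that carry the loss, the Merton investor keeps enlarging the position until it reaches the market depth $1/\varepsilon$.
- Lemma 5.1 bounds $E(y(T)^+)^2$ from below, and Proposition 5.1 bounds $E\,y(T)^2$ from above. So (10) also holds for the truncated quadratic utility, which does not penalize wealth above the target.

## VI. Beyond the Critical Horizon

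In this section we work in Model W and assume $\nu\ge0$. Put

$$\beta=\frac{\nu^2}{2\sigma^2}=\frac12\Big(\theta-\frac\sigma2\Big)^2 .$$

*Lemma 6.1:* For each $h\ge1$ there is a static density $\zeta$ of length $h$ with $E\zeta^2\le Ch^{3/2}e^{\beta h}$ and $\Gamma(\zeta)\le e^6h$.

*Proof:* Let

$$A_\pm=\Big\{\max_{t\le h}\log\tfrac{R(h)}{R(t)}\le3,\ \ \pm\log R(h)\in[1,2]\Big\},$$

and let $\varphi$ be the centered normal density with variance $\sigma^2h$. Time reversal, Girsanov's theorem and the reflection principle give

$$P(A_\pm)=\int_{\pm[1,2]}e^{\nu x/\sigma^2-\beta h}\big(\varphi(x)-\varphi(6-x)\big)dx\ge h^{-3/2}e^{-\beta h}/C .$$

Since $R(h)>1$ on $A_+$ and $R(h)<1$ on $A_-$, some convex combination of the two variables $\mathbf 1_{A_\pm}/P(A_\pm)$ is a static density. It satisfies both bounds. ∎

*Lemma 6.2:* Fix $K$ and let $h=T-s\ge1$. Suppose that $0<y(s)\le K/\varepsilon$ and $|\pi(s)|\le Ky(s)$ on an event in $\mathcal F_s$. On that event, some control that trades only during $[s,s+1]$ gives

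$$E[(y(T)^+)^2\mid\mathcal F_s]\le Cy(s)^2e^{(2r-\beta)h}.$$

*Proof:* Move the time origin to $s$, and write $y,\pi$ for the values there. Use $\rho(t)=(y-\pi)e^{rt}R(t)$ on $[0,1]$. By (3), $e^{-rh}$ times the terminal shortfall equals

$$y+\pi-yR(h)+(y-\pi)\int_0^1R\,dt+\varepsilon(y-\pi)^2\int_0^1e^{rt}R^2dt .$$

This is at most $y\,(\Xi-R(h))$, where $\Xi=C(1+\int_0^1R^2dt)$. With $\gamma=\nu/\sigma^2\ge0$,

$$\big((\Xi-R(h))^+\big)^2\le\Xi^{2+\gamma}R(h)^{-\gamma}.$$

The right side has expectation $E[\Xi^{2+\gamma}R(1)^{-\gamma}]\,e^{-\beta(h-1)}$. ∎

*Lemma 6.3:* Every control with $E\int_0^T\rho^4dt<\infty$ satisfies $J_W\le E(y(T)^+)^2$.

*Proof:* For such a control, $E\sup(y^2+\pi^2)<\infty$. On $[T-\delta,T]$, replace it by the constant rate $\big(y(T-\delta)^-/(\varepsilon\delta)\big)^{1/2}$, which spends any surplus on trading costs. By (3) with $s=T-\delta$, the new terminal shortfall converges in $L^2$ to $y(T)+y(T)^-=y(T)^+$ as $\delta\to0$. ∎

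Define

$$f(s)=\tfrac12\Big[\big(\theta\sqrt s-\sqrt{2(1-rs)}\big)^+\Big]^2,\qquad I(\ell)=\min_{0\le s\le\ell,\ rs\le1}\big\{f(s)+(\theta^2-\beta)(\ell-s)\big\}.$$

*Theorem 6.1:* Assume $\mu-r\ge\sigma^2/2$.

1. If $\varepsilon\to0$ and $T/L\to\ell\in(0,\infty)$, then $L^{-1}\log\mathcal E_W\to-I(\ell)$.
2. If $r>0$ and $\varepsilon>0$ is fixed, then $T^{-1}\log(e^{-2rT}J_W)\to-\beta$ as $T\to\infty$. The corresponding frictionless limit is $-\theta^2$.

*Proof:* *Upper bounds on $\mathcal E_W$.* Let $T$ be large, $\Lambda=L+3\log T>0$ and $n=\lfloor T\rfloor-1$. The process $\bar w(t)=-w(t)-\theta t$ is a Brownian motion under $Q$ and has drift $\theta$ under $\tilde P$. Let $\tau$ be the first $j\in\{1,\dots,n\}$ at which

$$rj\ge\Lambda\quad\text{or}\quad\bar w(j)\ge\sqrt{2j(\Lambda-rj)},$$

and let $\tau=T$ if there is none. Use the densities of Lemma 6.1. The Gaussian tail bound gives $e^{-rj}Q(\tau=j)\le e^{-\Lambda}$ for $1\le j\le n$. Hence $\Pi\le e^6/(4T)$.

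For $0\le j\le n$, the event $\{\tau>j\}$ is empty if $rj\ge\Lambda$. Otherwise $\tilde P(\tau>j)\le e^{-\Lambda f(j/\Lambda)}$. The term $s=j$ of the sum in (6) is at most

$$\tilde P(\tau>j-1)\,CT^{3/2}e^{-(\theta^2-\beta)(T-j)},$$

and the term $s=T$ is $\tilde P(\tau>n)$. Summing,

$$\mathcal E_W\le CT^{5/2}e^{-\Lambda I(T/\Lambda)}.$$

In case 1, $\Lambda/L\to1$ and $I$ is continuous. In case 2, $\Lambda I(T/\Lambda)\ge(\theta^2-\beta)(T-\Lambda/r)$ and $\Lambda=o(T)$. This proves both upper bounds.

*Lower bounds on $\mathcal E_W$.* Case 2 follows from Lemma 6.2 with $s=0$ and Lemma 6.3.

In case 1, fix $s\in(0,\ell)$ with $rs<1$, and $\vartheta\in(0,\theta]$ with $(r+\vartheta^2/2)s<1$. Put $a=(b-\theta(\theta-\vartheta))sL$. Then

$$p=p(sL,a)\ge\tfrac12N\big(-(\theta-\vartheta)\sqrt{sL}\big)=e^{-(\theta-\vartheta)^2sL/2+O(\log L)}.$$

Consequently $e^a/p\le e^{(r+\vartheta^2/2)sL+O(\log L)}$, and (7) holds for large $L$.

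Use the control of Proposition 5.1 up to time $sL$. Continue as in Lemma 6.2 on $G$, and stop trading on $G^c$. By Proposition 5.1(a) and (3), $G^c$ contributes at most $e^{CL-L^2/C}$ to $E\,y(T)^2$, which is negligible. Proposition 5.1(c) and Lemmas 6.2 and 6.3 give

$$\mathcal E_W\ge p\,e^{-(\theta^2-\beta)(T-sL)}/C .$$

As $\vartheta$ increases to $\min\{\theta,\sqrt{2(1-rs)/s}\}$, the quantity $(\theta-\vartheta)^2s/2$ tends to $f(s)$. Optimizing over $s$ completes the proof. ∎

The rate $I$ is explicit. We have $f=0$ on $[0,1/b]$. At $s=1/(r+\vartheta^2/2)$ with $0<\vartheta<\theta$,

$$f'(s)=(\theta-\vartheta)(\theta/2+r/\vartheta),$$

which increases with $s$. This gives the following picture.

- If $r=0$, then $I(\ell)=\frac12[(\theta\sqrt\ell-\sqrt2)^+]^2$.
- If $r>0$, let $\vartheta_*$ be the positive root of $\theta\vartheta^2+(\theta^2+2r-2\beta)\vartheta=2r\theta$, and put $\ell_*=1/(r+\vartheta_*^2/2)$. Then $I=f$ up to $\ell_*$, and $I$ is affine with slope $\theta^2-\beta$ afterwards.
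- For $r>0$, rebalancing after time $\ell_*L$ thus gains nothing on the exponential scale. One final purchase attains the optimal rate, apart from the disposal of surplus in Lemma 6.3.

## VII. Examples

### Example 1

The market simulated in [2] has $r=2\%$, $\mu=6\%$ and $\sigma=20\%$. Then $\theta^2=2r=0.04$, which is exactly the critical case of Theorem 4.1. As $\varepsilon\to0$, Model U has efficiency $(1+0.016\sqrt\varepsilon\,T)^{-2}+o(1)$, and breaks down only after a time of order $\varepsilon^{-1/2}$.

Model W breaks down at $T=25L$ years, and $\ell_*\approx41.5$. For any fixed $\lambda>0$ and $y_0>0$, its discounted loss decays at the rate $\beta=0.005$, one eighth of the frictionless rate.

These horizons are long, but they shorten quickly as the Sharpe ratio grows. For $\theta=1$ and the same interest rate, $L/b\approx1.9L$ years.

### Example 2

To compare the two models on identical data, fix $\eta$, start with zero wealth and no holding, and put $L'=\log(\eta/\lambda)$. Then $y_0=e^{-rT}/\eta$, so $L=L'$ in Model U and $L=L'+rT$ in Model W. Since (10) is uniform in $T$,

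$$\mathcal E_W=N\!\left(\frac{L'-\theta^2T/2}{\theta\sqrt T}\right)+o(1)\qquad\text{as }\lambda\to0 .$$

Model W therefore breaks down at $2L'/\theta^2$, whatever the interest rate. Model U breaks down at $L'/(\theta^2-2r)$ if $\theta^2>2r$, and on no logarithmic horizon otherwise.

If $4r<\theta^2$, there are horizons along which $(\mathcal E_U,\mathcal E_W)\to(0,1)$. If $4r>\theta^2$, there are horizons along which the limit is $(1,0)$. Neither way of charging costs is a conservative substitute for the other.

## VIII. Conclusion

We have determined for how long the Merton problem approximates quadratic-utility investment in one lognormal asset with small market impact. With costs paid from wealth, the approximation ends in a Gaussian cutoff at a logarithmic horizon. With costs added to the objective, its range is governed by the sign of $\theta^2-2r$.

We have not determined the transition profile of Model U when $\theta^2>2r$. The exponential rates of Model W remain open when $\mu-r<\sigma^2/2$, as does its rate at fixed $\varepsilon$ when $r=0$. Several assets and a market depth that grows over time are also natural extensions.

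## References

[1] R. C. Merton, "Optimum consumption and portfolio rules in a continuous-time model," *Journal of Economic Theory*, vol. 3, pp. 373–413, 1971.

[2] A. E. B. Lim and P. Wimonkittiwat, "Dynamic portfolio choice with market impact costs," in *Proc. 50th IEEE Conference on Decision and Control and European Control Conference*, Orlando, 2011.

[3] L. Moreau, J. Muhle-Karbe, and H. M. Soner, "Trading with small price impact," *Mathematical Finance*, vol. 27, pp. 350–400, 2017.

[4] I. Ekren and J. Muhle-Karbe, "Portfolio choice with small temporary and transient price impact," arXiv:1705.00672, 2017.

[5] N. Gârleanu and L. H. Pedersen, "Dynamic portfolio choice with frictions," *Journal of Economic Theory*, vol. 165, pp. 487–516, 2016.

[6] P. Guasoni and M. Weber, "Dynamic trading volume," *Mathematical Finance*, vol. 27, pp. 313–349, 2017.

[7] P. Guasoni and M. Rásonyi, "Hedging, arbitrage and optimality with superlinear frictions," *Annals of Applied Probability*, vol. 25, pp. 2066–2095, 2015.

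[8] Y. Dolinsky and H. M. Soner, "Duality and convergence for binomial markets with friction," *Finance and Stochastics*, vol. 17, pp. 447–475, 2013.

[9] L. P. Hansen and R. Jagannathan, "Implications of security market data for models of dynamic economies," *Journal of Political Economy*, vol. 99, pp. 225–262, 1991.

[10] H. Föllmer and P. Leukert, "Efficient hedging: cost versus shortfall risk," *Finance and Stochastics*, vol. 4, pp. 117–146, 2000.

[11] T. R. Bielecki, H. Jin, S. R. Pliska, and X. Y. Zhou, "Continuous-time mean-variance portfolio selection with bankruptcy prohibition," *Mathematical Finance*, vol. 15, pp. 213–244, 2005.

[12] H. Föllmer and W. Schachermayer, "Asymptotic arbitrage and large deviations," *Mathematics and Financial Economics*, vol. 1, pp. 213–249, 2007.

[13] X. Y. Zhou and D. Li, "Continuous-time mean-variance portfolio selection: a stochastic LQ framework," *Applied Mathematics and Optimization*, vol. 42, pp. 19–33, 2000.
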